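# The Sharp Worst-Case Rate of Local Model Order Reduction for Elliptic Equations with Analytic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a linear elliptic partial differential equation (PDE) on an oversampling domain can be approximated on an interior subdomain, by a space of dimension $n$, with error $\exp(-cn^{1/(d-1)})$. We determine what replaces this rate for a class of nonlinear problems in dimensions $d=2,3$. We consider uniformly bounded solutions of scalar, uniformly elliptic equations
$$-\operatorname{div}(A(x,u)\nabla u+F(x,u))+b(x,u)=0,$$
where $A$ is symmetric and the coefficients are bounded, measurable in $x$, and uniformly analytic in $u$. We prove that the Kolmogorov $n$-width of their interior restrictions is at most $C\exp(-c(\log n)^{2+1/(d-1)})$. The exponent $2+1/(d-1)$ is sharp: a matching lower bound holds for $-\Delta u+V(x)u^3=0$ and almost every smooth $V$, in the sense of prevalence. For these problems no linear local spaces converge like $\exp(-cn^\beta)$ for any $\beta>0$. Finally, for monotone semilinear equations without a source term, $n$ local solutions with suitable independent random boundary conditions attain the same exponent, uniformly over all bounded local solutions, with probability at least $1-e^{-n/32}$.

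## 1. Introduction

Many simulations involve domains that are too large, or coefficients that vary too quickly, for a single finite element computation. Localized model order reduction addresses this by building a small approximation space on each subdomain and coupling these spaces through a multiscale or domain decomposition method. The trace of the global solution near a subdomain is not known in advance. A local space therefore has to approximate all solutions of the PDE on an oversampling domain $\Omega$, restricted to the target subdomain $\Omega_{in}$. The Kolmogorov $n$-width of this set is the best accuracy that any such space of dimension $n$ can achieve.

For linear problems this quantity is well understood. Babuška and Lipton [1] and Smetana and Patera [18] identified the optimal spaces through the singular vectors of a transfer operator. For bounded measurable coefficients, the rate $\exp(-n^{1/(d+1)-\epsilon})$ of [1] was improved to $\exp(-cn^{1/d})$ by Ma [16]. The rate $\exp(-cn^{1/(d-1)})$ was recently obtained by Jin [11] and by Hauck, Ma, and Peterseim [9]. Using randomized linear algebra [7], Buhr and Smetana [2] showed that local solutions with random boundary conditions span nearly optimal spaces. At the end of their article they suggest that the same construction might work for nonlinear PDEs, and they leave its analysis open. This raises a more basic question: how well can any local space perform when the PDE is nonlinear?

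In this paper we answer this question for $d=2,3$ and scalar equations whose coefficients depend analytically on $u$. Put
$$\kappa:=2+\frac1{d-1},$$
so that $\kappa=3$ for $d=2$ and $\kappa=5/2$ for $d=3$. For solutions bounded by a fixed constant we prove the following.

1. The widths are at most $C\exp(-c(\log n)^\kappa)$. No regularity in $x$ and no smallness of the solutions or of the nonlinearity is required (Theorem 2.2).
2. For $-\Delta u+V(x)u^3=0$, and more generally for every nonzero analytic nonlinearity vanishing to second order at the origin, the widths are at least $\exp(-C(\log n)^\kappa)$ for large $n$. This holds almost surely after an arbitrarily small, smooth, random perturbation of any given $V$ (Theorem 2.3).
3. For monotone semilinear equations without a source term, independent random boundary conditions attain the exponent $\kappa$. No selection or compression step is needed (Theorem 5.1).

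In the worst case, the dimension required for a tolerance $\mathtt{tol}$ is therefore
$$\exp\big(\Theta(|\log\mathtt{tol}|^{1/3})\big)\quad\text{for }d=2,\qquad \exp\big(\Theta(|\log\mathtt{tol}|^{2/5})\big)\quad\text{for }d=3.$$
For linear problems it is $O(|\log\mathtt{tol}|^{d-1})$.

For the upper bound we let the nonlinear transfer operator act by composition on holomorphic functions. This gives a linear operator, whose low-rank approximation errors multiply across many thin layers. For the lower bound we place small clusters of bumps in $V$, each of which records a different high-degree polynomial in the incoming solution. The main difficulty is that in an elliptic problem all clusters interact. We remove these interactions exactly by continuing the positions of the bumps along complex loops around the singularity of the fundamental solution.

Training with random boundary data was developed for nonlinear elliptic PDEs by Smetana and Taddei [19]. Nonlinear local approximations have been studied in [3, 12]. We are not aware of a published result that determines the decay of the local widths in the nonlinear case.

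The closest results in approximation theory concern images of compact sets under holomorphic maps [5, 15]. Li and Zhang [15] show that widths $\exp(-cn^\beta)$ become $\exp(-c(\log n)^{1+\beta})$, and that this is sharp for a map between sequence spaces. With $\beta=1/(d-1)$ this would suggest the exponent $\kappa-1$. Their theorem does not apply directly here, since no set of inputs with exponentially decaying widths is at hand, and the true exponent is larger by one.

Several ingredients come from earlier work. The linear estimate in Lemma 3.2 uses the energy-determinant argument of Li and Wang [14], as do [9, 11]. The counting of monomials in Proposition 3.3 is of the kind used in [5, 15]. Extracting Taylor coefficients with respect to small data is the higher-order linearization technique from inverse problems [13]. Lemma 2.6 is the volume argument from the analysis of greedy algorithms [6]. Holomorphy has been combined with random training sets for parametric problems in [4].

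Section 2 introduces the setting and states the two bounds, which are proved in Sections 3 and 4. Section 5 treats random boundary conditions, and Section 6 draws conclusions.

## 2. Optimal local approximation spaces for nonlinear problems

Let $d\in\{2,3\}$, let $\Omega_{in}\Subset\Omega\subset\mathbb R^d$ be bounded Lipschitz domains, and let $M>0$. We consider
$$-\operatorname{div}\big(A(x,u)\nabla u+F(x,u)\big)+b(x,u)=0\quad\text{in }\Omega,\tag{2.1}$$
without prescribing boundary conditions.

**Assumption 2.1.** There are $\varrho>0$ and $\Lambda\ge1$ with the following properties. On $\Omega\times\{s\in\mathbb C:\operatorname{dist}(s,[-M,M])<\varrho\}$, the functions $A,F,b$ are measurable in $x$, holomorphic in $s$, and bounded in norm by $\Lambda$. For $s\in[-M,M]$ they are real, and $A(x,s)$ is symmetric with $A(x,s)\ge\Lambda^{-1}I$.

The set to be approximated is
$$\mathcal K:=\{u|_{\Omega_{in}}:\ u\in H^1(\Omega)\text{ is a real weak solution of (2.1) with }|u|\le M\}.$$
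Its Kolmogorov $n$-width in a Hilbert space $Y$ is
$$d_n(\mathcal K;Y):=\inf_{R\subset Y,\ \dim R\le n}\ \sup_{u\in\mathcal K}\operatorname{dist}_Y(u,R).$$

**Theorem 2.2 (A priori bound).** *Under Assumption 2.1 there are $c,C>0$, depending only on $\Omega,\Omega_{in},M,\varrho,\Lambda$, such that*
$$d_n(\mathcal K;H^1(\Omega_{in}))\le C\exp\big(-c(\log n)^\kappa\big)\qquad\text{for all }n\ge1.$$

For the converse, let $f\not\equiv0$ be real analytic near $[-M,M]$ with $f(0)=f'(0)=0$. For real $V\in L^\infty(\Omega)$ we write $\mathcal K_V$ for the set $\mathcal K$ associated with
$$-\Delta u+V(x)f(u)=0.\tag{2.2}$$
This equation satisfies Assumption 2.1.

**Theorem 2.3 (Sharpness).** *There are $C>0$ and real functions $w_k\in C_c^\infty(\Omega_{in})$, supported in a common compact set and satisfying $\sum_k\|w_k\|_{C^m}<\infty$ for every $m$, with the following property. Let $W=\sum_k\tau_kw_k$, where the $\tau_k$ are independent and uniform on $[-1,1]$. For every real $V_0\in L^\infty(\Omega)$ and every $\epsilon>0$, the coefficient $V=V_0+\epsilon W$ almost surely satisfies*
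$$d_n(\mathcal K_V;L^2(\Omega_{in}))\ge\exp\big(-C(\log n)^\kappa\big)\qquad\text{for all sufficiently large }n.$$

The perturbation does not depend on $V_0$. The lower bound thus holds for almost every $V$ in the sense of prevalence [10], both in $L^\infty(\Omega)$ and in $C^\infty(\overline\Omega)$. For such $V$ the two theorems give
$$-\log d_n(\mathcal K_V)\asymp(\log n)^\kappa$$
in $L^2$ and in $H^1$. Typical smooth coefficients therefore have the same exponent as the worst measurable ones.

**Remark 2.4.** The nonlinear term need not depend on $x$. Let $V=1+\epsilon W$ with $\epsilon$ small, and set
$$\Phi(x)=x+\epsilon e_1\int_{-\infty}^{x_1}W(s,x_2,\dots,x_d)\,ds.$$
Then $\det D\Phi=V$. If $u$ solves (2.2), then $\tilde u=u\circ\Phi^{-1}$ solves $-\operatorname{div}(A\nabla\tilde u)+f(\tilde u)=0$ with $A\circ\Phi=D\Phi\,D\Phi^T/V$. Applying Theorem 2.3 with a slightly larger $\Omega$ and a slightly smaller $\Omega_{in}$ gives the same lower bound for this equation, with $A$ smooth and arbitrarily close to the identity.

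### 2.1. Two auxiliary results

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the integers $k,q$ introduced below. The first lemma is a form of the classical two-constants theorem [17].

**Lemma 2.5 (Propagation of smallness).** *Let $D\subset\mathbb C$ be a bounded convex domain, $I\subset D$ a compact real interval, $D'\subset D$ a compact set, and $\mu>0$. There is $\theta\in(0,1]$ with the following property. If $\varphi$ is holomorphic on $D$, $|\varphi|\le B$ on $D$, and $|\varphi|\le\delta$ on a closed set $E\subset I$ of length at least $\mu$, then $|\varphi|\le B^{1-\theta}\delta^\theta$ on $D'$.*

*Proof.* We may assume $0<\delta<B$. Let $g_D$ be the Green function of $D$ and put $U(z)=\int_Eg_D(z,x)\,dx$. The function $U$ is continuous, harmonic off $E$, and zero on $\partial D$. It satisfies $U\le C_1$ on $D$ and $U\ge c_1\mu$ on $D'$, with constants independent of $E$. The maximum principle on $D\setminus E$ gives
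$$\log(|\varphi|/B)+C_1^{-1}U\log(B/\delta)\le0\quad\text{on }D.$$
Take $\theta=c_1\mu/C_1$. ∎

We write $\operatorname{vol}$ for the square root of the Gram determinant.

**Lemma 2.6 (Volumes).** *Let $v_1,\dots,v_{2m}$ be vectors of norm at most $B$ in a Hilbert space, all within distance $\delta$ of a subspace of dimension at most $m$. Then $\operatorname{vol}(v_1,\dots,v_{2m})\le(2B\delta)^m$.*

*Proof.* The volume is the product of the singular values $s_i$ of $x\mapsto\sum_ix_iv_i$. We have $\sum_{i\le m}s_i^2\le2mB^2$ and, by the Eckart–Young theorem, $\sum_{i>m}s_i^2\le2m\delta^2$. Apply the inequality of arithmetic and geometric means to both sums. ∎

## 3. An a priori bound for rough coefficients

In this section we prove Theorem 2.2. We fix a large integer $q$, put $k=q^{d-1}$, and construct a space of dimension at most $e^{Ck}$ with error at most $e^{Ck-k^2q}$.

### 3.1. Linear estimates

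Let $a$ be a real, symmetric, measurable matrix field on the unit ball $B_1$ with $\Lambda^{-1}I\le a\le\Lambda I$. By the De Giorgi–Nash theorem there is $\alpha=\alpha(d,\Lambda)\in(0,1/2)$ such that $a$-harmonic functions satisfy
$$\int_{B_t(y)}|\nabla h|^2\le C(t/R)^{d-2+4\alpha}\int_{B_R(y)}|\nabla h|^2,\qquad t\le R;$$
see [8, Chapter 4]. Put $\lambda=d-2+2\alpha$ and, for $r\le1$,
$$\|G\|_{\mathcal M(r)}=\sup_{y\in B_r,\ 0<t\le2}t^{-\lambda/2}\|G\|_{L^2(B_t(y)\cap B_r)},\qquad\|v\|_{X(r)}=\|v\|_{L^\infty(B_r)}+\|\nabla v\|_{\mathcal M(r)}.$$
Let $X(r)\subset H^1(B_r)$ be the corresponding complex Banach space. The next estimate is standard.

**Lemma 3.1.** *If $0<r'<r\le1$ and $-\operatorname{div}(a\nabla w)=\operatorname{div}G+g$ in $B_r$, then*
$$\|w\|_{X(r')}+\|w\|_{C^\alpha(B_{r'})}\le C(r-r')^{-C}\big(\|w\|_{H^1(B_r)}+\|G\|_{\mathcal M(r)}+\|g\|_{L^\infty(B_r)}\big).$$

*Proof.* For $y\in B_{(r+r')/2}$ put $\phi(t)=\int_{B_t(y)}|\nabla w|^2$. Comparison with the $a$-harmonic replacement of $w$ on $B_R(y)$ gives, for $t\le R\le(r-r')/2$,
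$$\phi(t)\le C(t/R)^{\lambda+2\alpha}\phi(R)+CR^\lambda\big(\|G\|_{\mathcal M(r)}^2+\|g\|_\infty^2\big).$$
Campanato's iteration lemma yields
$$t^{-\lambda}\phi(t)\le C\big((r-r')^{-\lambda}\|\nabla w\|_{L^2(B_r)}^2+\|G\|_{\mathcal M(r)}^2+\|g\|_\infty^2\big).$$
Morrey's Dirichlet growth theorem then gives the Hölder and maximum bounds. Both tools are in [8, Chapter 3]. ∎

Fix $r_*\in(0,1)$ and let $\langle v\rangle$ denote the mean of $v$ over $B_{r_*}$. For $r\ge r_*$ we equip $H^1(B_r)$ with the Hilbert norm
$$|v|_r^2=|\langle v\rangle|^2+\int_{B_r}a\nabla v\cdot\nabla\bar v.$$
Let $\mathcal H(r)$ be the subspace of $a$-harmonic functions. For $r_*\le r'<r$ the restriction $\mathcal H(r)\to\mathcal H(r')$ is a contraction, and it is compact by the Caccioppoli inequality. We need the linear rate of [9, 11] on thin layers and without a prefactor, so we include the argument, which follows [14].

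**Lemma 3.2.** *The singular values $\sigma_0\ge\sigma_1\ge\cdots$ of this restriction satisfy $\sigma_m\le(r'/r)^{cm^{1/(d-1)}}$, where $c=c(d,\Lambda)$.*

*Proof.* It suffices to consider real functions. The constants split off orthogonally and account for $\sigma_0=1$. Let $m\ge1$ with $\sigma_m>0$, and let $E$ be spanned by the right singular functions of $\sigma_1,\dots,\sigma_m$. Let $\mathbf G(t)$ be their Gram matrix in the energy product on $B_t$. It is absolutely continuous and positive definite on $[r',r]$, with $\mathbf G(r)=I$ and $\det\mathbf G(r')\ge\sigma_m^{2m}$.

For almost every $t$, the derivative $\mathbf G'(t)$ is the corresponding Gram matrix on $\partial B_t$. Moreover, every $v\in E$ satisfies
$$\int_{B_t}a\nabla v\cdot\nabla v=\int_{\partial B_t}(v-v_t)\,a\nabla v\cdot\mathbf n,$$
where $v_t$ is the mean over $\partial B_t$. If the trace of $v$ is orthogonal to the first $i-1$ nonconstant spherical harmonics, then
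$$\|v-v_t\|_{L^2(\partial B_t)}\le Ct\,i^{-1/(d-1)}\|\nabla v\|_{L^2(\partial B_t)}.$$
Hence $\mathbf G'\ge ct^{-1}i^{1/(d-1)}\mathbf G$ on a subspace of $E$ of codimension at most $i-1$. By the minimax principle,
$$(\log\det\mathbf G)'=\operatorname{tr}(\mathbf G^{-1}\mathbf G')\ge ct^{-1}m^{d/(d-1)}.$$
Integration from $r'$ to $r$ proves the claim. ∎

### 3.2. The transfer operator across one thin layer

A solution of (2.1) with $|u|\le M$ solves a linear equation with matrix $A(x,u(x))$ and bounded data. The Caccioppoli inequality and Lemma 3.1 therefore give, for each $\Omega'\Subset\Omega$ and uniformly in $u$,
$$\|u\|_{C^\alpha(\Omega')}\le C,\qquad\|\nabla u\|_{L^2(B_t(x))}\le Ct^{\lambda/2}\quad(x\in\Omega',\ t\text{ small}).\tag{3.1}$$

Let $H=e^{-C_0k}$ and $\varepsilon=H^\alpha$, where $C_0\ge1$ is fixed below. Fix $x_0\in\overline{\Omega}_{in}$ and $s\in[-M,M]$. Let $\mathcal S$ be the set of functions
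$$v(y)=\varepsilon^{-1}\big(u(x_0+Hy)-s\big),\qquad y\in B_1,$$
where $u$ ranges over the solutions with $|u|\le M$ and $|u(x_0)-s|\le\varepsilon$. By (3.1), $\|v\|_{X(1)}\le C$ on $\mathcal S$.

With $a(y)=A(x_0+Hy,s)$, every $v\in\mathcal S$ solves $-\operatorname{div}(a\nabla v)=\operatorname{div}G(v)+g(v)$, where
$$G(v)=\big(A(\cdot,s+\varepsilon v)-a\big)\nabla v+H^{1-\alpha}F(\cdot,s+\varepsilon v),\qquad g(v)=-H^{2-\alpha}b(\cdot,s+\varepsilon v),$$
and the dot stands for $x_0+Hy$. The maps $G$ and $g$ are holomorphic on $\{v\in X(r):\varepsilon\|v\|_{X(r)}<\varrho/2\}$. On this set,
$$\|G(v)\|_{\mathcal M(r)}+\|g(v)\|_\infty\le C\varepsilon\big(1+\|v\|_{X(r)}^2\big).\tag{3.2}$$

We now introduce $J=kq$ layers. For integers and half-integers $0\le j\le J$, put
$$r_j=e^{-2j/q},\qquad\beta_j=\beta_0e^{2j/q},\qquad r_*=r_J=e^{-2k}.$$
The gaps between consecutive radii are at least $e^{-Ck}$. For $r_*\le r\le1$, the Poincaré inequality gives
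$$e^{-Ck}\|v\|_{H^1(B_r)}\le|v|_r\le C\|v\|_{X(r)}.$$
By Lemma 3.1 there is thus $K=e^{Ck}$ such that
$$\|h\|_{X(r_{j+1})}\le K|h|_{r_{j+1/2}}\qquad\text{for }h\in\mathcal H(r_{j+1/2}).\tag{3.3}$$

For integers $j$ we give $X(r_j)$ the equivalent norm
$$[v]_j=\beta_j^{-1}\max\big\{|v|_{r_j},\ K^{-1}\|v\|_{X(r_j)}\big\}$$
and denote its open unit ball by $\mathcal B_j$. We choose the constant $\beta_0\ge1$ so large that the restrictions of all $v\in\mathcal S$ lie in $\mathcal B_j$ for every $j$.

Let $P_j$ be the $|\cdot|_{r_j}$-orthogonal projection onto $\mathcal H(r_j)$. For $v\in\mathcal B_j$, let $w\in H_0^1(B_{r_j})$ solve $-\operatorname{div}(a\nabla w)=\operatorname{div}G(v)+g(v)$, and define
$$\Psi_j(v)=\big(P_jv+w-\langle w\rangle\big)\big|_{B_{r_{j+1}}}.$$
On $\mathcal B_j$ we have $\|v\|_{X(r_j)}\le K\beta_J\le e^{Ck}$. By (3.2) and Lemma 3.1, $[w-\langle w\rangle]_{j+1}\le\varepsilon e^{Ck}$ whenever $\varepsilon K\beta_J<\varrho/2$. None of the constants so far depends on $C_0$. We now fix $C_0$ so large that $\varepsilon K\beta_J<\varrho/2$ and
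$$[w-\langle w\rangle]_{j+1}\le\frac{e^{-k}}{32q}.\tag{3.4}$$

The map $\Psi_j$ is holomorphic, and **on $\mathcal S$ it coincides with restriction to $B_{r_{j+1}}$**. Indeed, for $v\in\mathcal S$ the function $v-w+\langle w\rangle$ is $a$-harmonic, while $w-\langle w\rangle$ is orthogonal to $\mathcal H(r_j)$.

Let $H^\infty(\mathcal B_j)$ be the space of bounded holomorphic functions $\mathcal B_j\to\mathbb C$ with the supremum norm.

**Proposition 3.3.** *For $0\le j<J$, the map $\Psi_j$ sends $\mathcal B_j$ into $\mathcal B_{j+1}$. The linear operator*
$$\mathcal C_j:H^\infty(\mathcal B_{j+1})\to H^\infty(\mathcal B_j),\qquad\mathcal C_j\varphi=\varphi\circ\Psi_j,$$
*satisfies $\|\mathcal C_j-L_j\|\le e^{-k}$ for some operator $L_j$ of rank at most $e^{Ck}$.*

*Proof.* Let $v\in\mathcal B_j$. The singular value decomposition of the restriction $\mathcal H(r_j)\to\mathcal H(r_{j+1/2})$ gives
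$$P_jv=\sum_{m\ge0}\sigma_mz_m(v)\phi_m\quad\text{on }B_{r_{j+1/2}}.$$
Here the $\phi_m$ are orthonormal, and the $z_m$ are linear functionals with $\sum_m|z_m(v)|^2<\beta_j^2$. By Lemma 3.2, $\sigma_m\le\exp(-cm^{1/(d-1)}/q)$. By (3.3), every bounded sequence $(t_m)$ satisfies
$$\Big[\sum_mt_mz_m(v)\phi_m\Big]_{j+1}\le e^{-2/q}\sup_m|t_m|.\tag{3.5}$$

Choose $m_*$ such that $\sigma_m\le e^{-k}/(32q)$ for $m>m_*$, and put $\Pi v=\sum_{m\le m_*}\sigma_mz_m(v)\phi_m$. From (3.4) and (3.5),
$$[\Pi v]_{j+1}\le e^{-2/q}\le1-\frac1q,\qquad[\Psi_j(v)-\Pi v]_{j+1}\le\frac{e^{-k}}{16q}.$$
In particular $\Psi_j(v)\in\mathcal B_{j+1}$.

Let $\|\varphi\|\le1$. The function $\zeta\mapsto\varphi\big(\Pi v+\zeta(\Psi_j(v)-\Pi v)\big)$ is holomorphic and bounded by one for $|\zeta|<16e^k$. The Schwarz lemma gives
$$|\varphi(\Psi_j(v))-\varphi(\Pi v)|\le e^{-k}/8.\tag{3.6}$$

Let $c_\nu(\varphi)$ be the Taylor coefficients at zero of $x\mapsto\varphi(\sum_{m\le m_*}x_m\phi_m)$. By (3.5), the function $t\mapsto\varphi(\sum_{m\le m_*}t_mz_m(v)\phi_m)$ is holomorphic and bounded by one on the polydisc of radius $e^{2/q}$. Cauchy's estimate yields
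$$\varphi(\Pi v)=\sum_\nu c_\nu(\varphi)\sigma^\nu z(v)^\nu,\qquad|c_\nu(\varphi)\sigma^\nu z(v)^\nu|\le\rho^{2\nu},$$
where
$$\rho_m:=\sigma_m^{1/2}e^{-1/q}\le\exp\big(-c(m+1)^{1/(d-1)}/q\big).$$
The sum $Z=\sum_\nu\rho^\nu=\prod_m(1-\rho_m)^{-1}$ satisfies
$$\log Z\le\int_0^\infty-\log\big(1-e^{-ct^{1/(d-1)}/q}\big)\,dt=Cq^{d-1}=Ck.$$

Define $L_j\varphi$ by keeping the terms with $\rho^\nu>e^{-k}/(2Z)$. There are at most $2Z^2e^k\le e^{Ck}$ of them, and this bounds the rank. The other terms sum to at most $e^{-k}/2$ in modulus. Together with (3.6), this proves the claim. ∎

### 3.3. Proof of Theorem 2.2

By telescoping, the operator
$$L=\mathcal C_0\cdots\mathcal C_{J-1}-(\mathcal C_0-L_0)\cdots(\mathcal C_{J-1}-L_{J-1})$$
has rank at most $\sum_j\operatorname{rank}L_j\le e^{Ck}$. Moreover,
$$\|\mathcal C_0\cdots\mathcal C_{J-1}-L\|\le e^{-kJ}=e^{-k^2q}.$$

For real $y\in H^1(B_{r_*})$, let $\varphi_y(v)=(v,y)_{r_*}$. Its norm in $H^\infty(\mathcal B_J)$ is at most $\beta_J|y|_{r_*}$. Let $R$ be the orthogonal complement of the kernel of $y\mapsto L\varphi_y$, so that $\dim R\le2\operatorname{rank}L$. For $v\in\mathcal S$ and $y\perp R$,
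$$|(v,y)_{r_*}|=|(\mathcal C_0\cdots\mathcal C_{J-1}\varphi_y)(v)|\le e^{-k^2q}\beta_J|y|_{r_*}.$$
Hence $R$ approximates $\mathcal S$ in $H^1(B_{r_*})$ with error at most $e^{Ck-k^2q}$.

We undo the scaling, add the constants, and sum the spaces over an $\varepsilon$-net of values $s\in[-M,M]$. This gives a space of dimension at most $e^{Ck}$ that approximates every solution with $|u|\le M$ in $H^1(B_{Hr_*}(x_0))$, with error at most $e^{Ck-k^2q}$.

Finally, cover $\overline\Omega_{in}$ by at most $e^{Ck}$ such balls, and multiply the local spaces by a subordinate partition of unity with gradients bounded by $e^{Ck}$. We obtain
$$d_n(\mathcal K;H^1(\Omega_{in}))\le\exp\big(Cq^{d-1}-q^{2d-1}\big)\qquad\text{for }n\ge\exp(C_1q^{d-1}).$$
Taking the largest admissible $q$ proves the theorem for large $n$. For the remaining $n$ it follows from the boundedness of $\mathcal K$. ∎

## 4. Sharpness of the a priori bound

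In this section we prove Theorem 2.3. We first reduce it to a lower bound for a determinant, which we then establish in Sections 4.2 and 4.3.

### 4.1. Reduction to a determinant

Write $f(s)=f_ps^p+O(s^{p+1})$ with $p\ge2$ and $f_p\ne0$. The fundamental solution of $\Delta$ is
$$\Gamma(x)=\frac1{4\pi}\log(x\cdot x)\quad(d=2),\qquad\Gamma(x)=-\frac1{4\pi}(x\cdot x)^{-1/2}\quad(d=3).$$
Fix an open ball $\mathbb B\subset\mathbb C^d$ containing $\overline\Omega$. Let $\mathcal P$ be the set of real harmonic polynomials $h$ with $|h|\le1$ on $\mathbb B$.

A *$k$-tree* is an ordered tree with $k$ inner vertices, each of which has exactly $p$ children. We join its top vertex to an extra vertex $0$, called the root. By its *edges* we mean the $k$ edges that do not end in a leaf. We write $l(v)$ for the number of leaves among the children of an inner vertex $v$. There are at most $2^{pk}$ such trees, and each has $(p-1)k+1$ leaves. Define
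$$u_k(V;h)(x_0)=\sum_{k\text{-trees}}\int_{\Omega^k}\prod_{\text{edges }\{v,w\}}\Gamma(x_v-x_w)\prod_{v\text{ inner}}V(x_v)h(x_v)^{l(v)}\,dx_v.\tag{4.1}$$

Let $N=2^k$. Given $\psi_1,\dots,\psi_N\in L^2(\Omega_{in})$ and $h_1,\dots,h_N\in\mathcal P$, put
$$D(V)=\det\big[(\psi_i,u_k(V;h_j))_{L^2(\Omega_{in})}\big]_{i,j=1}^N.$$
This is a homogeneous polynomial of degree $Nk$ in $V$. Fix a ball $B^*\Subset\Omega_{in}$.

**Proposition 4.1.** *For every sufficiently large $k$ there are $h_1,\dots,h_N\in\mathcal P$ and real $\psi_1,\dots,\psi_N,W_k\in C_c^\infty(B^*)$ such that*
$$|D(W_k)|\ge\exp(-CNk^\kappa).$$
*For every $m$, the $C^m$ norms of $\psi_i$ and $W_k$ are at most $e^{C_mk}$.*

*Proof of Theorem 2.3.* Fix a real $V\in L^\infty(\Omega)$ and let $h\in\mathcal P$. For complex $|t|<t_0$, with $t_0$ independent of $h$, the equation
$$u=th+\int_\Omega\Gamma(\cdot-y)V(y)f(u(y))\,dy$$
has a small solution $u(t)$ by the contraction principle in $L^\infty(\Omega)$. It is holomorphic in $t$ and satisfies $|u(t)|\le M$. For real $t$ it lies in $W^{1,\infty}(\Omega)$ and solves (2.2).

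Let $U_k(V;h)$ be its Taylor coefficient of order $(p-1)k+1$. Iterating the equation expresses $U_k$ as a sum over ordered trees with $(p-1)k+1$ leaves whose inner vertices have at least $p$ children. Such a tree has at most $k$ inner vertices, with equality exactly for $k$-trees. Thus $U_k$ is a polynomial in $V$ of degree at most $k$, and its part of degree $k$ is $f_p^ku_k$.

Let $\widehat D_k(V)$ be the determinant of Proposition 4.1 with $U_k$ in place of $u_k$. We bound it from above by the width and from below for the random coefficient.

*Upper bound.* Suppose that a space $R$ of dimension at most $N/2$ approximates $\mathcal K_V$ in $L^2(\Omega_{in})$ with error $\delta$. For a unit vector $y\perp R$ we have $|(u(t),y)|\le\delta$ for real $t$. Lemma 2.5 on the disc $|t|<t_0$ and Cauchy's estimate give
$$\operatorname{dist}(U_k(V;h),R)\le C_V^k\delta^\theta,\qquad\|U_k(V;h)\|_{L^2}\le C_V^k,$$
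where $\theta$ is an absolute constant. Since
$$|\det[(\psi_i,v_j)]|\le\operatorname{vol}(v_1,\dots,v_N)\prod_i\|\psi_i\|,$$
Lemma 2.6 yields, after enlarging $C_V$,
$$|\widehat D_k(V)|^{1/N}\le C_V^k\;d_{N/2}(\mathcal K_V;L^2(\Omega_{in}))^{\theta/2}.\tag{4.2}$$

*Lower bound.* Put $w_k=e^{-k^{3/2}}W_k$ for large $k$, and $w_k=0$ otherwise. Then $\sum_k\|w_k\|_{C^m}<\infty$ for every $m$. Let $V=V_0+\epsilon\sum_j\tau_jw_j$ and condition on all $\tau_j$ with $j\ne k$. Then $\widehat D_k(V)$ is a polynomial of degree $Nk$ in $\tau_k$, with leading coefficient
$$\big(\epsilon f_pe^{-k^{3/2}}\big)^{Nk}D(W_k).$$

By Pólya's inequality, a monic polynomial of degree $m$ has modulus at most $\eta^m$ only on a subset of $\mathbb R$ of length at most $4\eta$; see [17, Chapter 5]. We take $\eta=k^{-2}$ and apply the Borel–Cantelli lemma. Because $\kappa\ge5/2$, almost surely
$$|\widehat D_k(V)|^{1/N}\ge\exp(-Ck^\kappa)\qquad\text{for all large }k.$$
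Together with (4.2), this gives $d_{2^{k-1}}(\mathcal K_V;L^2(\Omega_{in}))\ge\exp(-Ck^\kappa)$ for all large $k$. The constant $C$ does not depend on $V_0$ or $\epsilon$, which enter only through factors $e^{O(k)}$. Monotonicity of the widths completes the proof. ∎

### 4.2. A determinant for clusters that do not interact

Let $\vartheta\le1/4$ be a small absolute constant, fixed in Section 4.3. For large $k$, set
$$q=\lceil(2k)^{1/(d-1)}\rceil,\qquad\ell_\mu=\vartheta^{3k-\mu}\quad(0\le\mu\le2k).$$
Note that $k^2q\le Ck^\kappa$. Choose centers $c_1,\dots,c_N$ in the ball concentric with $B^*$ of half its radius, at mutual distances at least $\vartheta^{k-1}$.

Put $z_0=0$ and choose $z_1,\dots,z_{2k}$ in the hyperplane $x_d=0$, with $|z_\mu|=\ell_\mu$, as follows.

- For $d=2$, place them on the positive $x_1$-axis.
- For $d=3$, place them on the $q$ rays with polar angles $\pi j/q$, $0\le j<q$, with at most $q$ points on each ray.

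The points $c_i+z_\mu$ form the $i$-th *cluster*.

Let $S\subset\{1,\dots,2k\}$ have $k$ elements. Label the inner vertices of a $k$-tree bijectively by $S$, and label the root by $0$. Call the labelled tree *admissible* if each inner vertex is joined by an edge to exactly one vertex with a smaller label. Define
$$Q_{i,S}(h)=\sum_{\text{admissible trees}}\ \prod_{\text{edges }\{\mu,\nu\}}\gamma_{\mu\nu}\prod_{\mu\in S}h(c_i+z_\mu)^{l(\mu)},\tag{4.3}$$
where $\gamma_{\mu\nu}=1/2$ for $d=2$ and $\gamma_{\mu\nu}=(2\pi|z_\mu-z_\nu|)^{-1}\ge1/2$ for $d=3$.

**Lemma 4.2.** *There are $k$-element sets $S_1,\dots,S_N$ and $h_1,\dots,h_N\in\mathcal P$ such that*
$$\big|\det[Q_{i,S_i}(h_j)]_{i,j=1}^N\big|\ge\exp(-CNk^2q).$$

*Proof. Step 1: interpolation.* Fix $\mu\ge1$. For each ray not containing $z_\mu$, take a linear function of $x'=(x_1,\dots,x_{d-1})$ that vanishes on it. For each other point $z_\nu$, $\nu\geq1$, on the ray of $z_\mu$, take an affine function that vanishes at $z_\nu$ and whose gradient is parallel to the ray. Normalize all gradients to length one.

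There are at most $2q$ such functions, and each has modulus at least $\ell_1/q\ge e^{-Ck}$ at $z_\mu$. Their normalized product $P$ equals one at $z_\mu$ and zero at the other $2k-1$ points. Its coefficients have $\ell^1$ norm at most $e^{Ckq}$. The harmonic extension
$$\sum_{j\ge0}\frac{(-1)^jx_d^{2j}}{(2j)!}\Delta_{x'}^jP$$
has the same degree, and its coefficient norm is larger by a factor of at most $e^{2q}$.

By translating and summing these polynomials we find $\eta=e^{-Ckq}$ with the following property. For every $i$ and every $T\subset\{1,\dots,2k\}$ there is $h_{i,T}\in\mathcal P$ such that
$$h_{i,T}(c_i+z_\mu)=\eta\,\mathbf 1_T(\mu),\qquad1\le\mu\le2k.$$

*Step 2: a biorthogonal system.* Fix $i$. For functions $Q$ on $\mathcal P$, define
$$\partial_SQ=\sum_{T\subset S}(-1)^{|S\setminus T|}Q(h_{i,T}).$$
This functional annihilates a monomial in the values $h(c_i+z_\mu)$ unless the set of indices occurring in it is exactly $S$. In that case it returns $\eta$ raised to the degree of the monomial.

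The polynomial $Q_{i,S}$ involves only indices in $S$ and has nonnegative coefficients. The path that starts at the root and visits $S$ in increasing order is admissible. Since $p\ge2$, each of its inner vertices carries a leaf, so its monomial involves every index of $S$. This is where the nonlinearity enters. For $k$-element sets we conclude that
$$\partial_{S'}Q_{i,S}=0\quad(S'\ne S),\qquad\partial_SQ_{i,S}\ge2^{-k}\eta^{pk}.\tag{4.4}$$

*Step 3: pivoting.* Suppose that $S_a$ and $h_a$ have been chosen for $a<i$ and that the corresponding leading minor $\Delta_{i-1}$ is nonzero, with $\Delta_0=1$. Bordering this minor with a set $S$ and a polynomial $h$ gives the determinant
$$\Delta_{i-1}\cdot(Q_{i,S}-E_S)(h),$$
where $E_S$ is a linear combination of the functions $Q_{a,S_a}$, $a<i$, with coefficients independent of $h$.

Since $\binom{2k}k\ge N\ge i$, some functional $\partial=\sum_S\xi_S\partial_S$ with $\max_S|\xi_S|=1$ annihilates all these $i-1$ functions. Choose $S_i$ with $|\xi_{S_i}|=1$. By (4.4),
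$$|\partial(Q_{i,S_i}-E_{S_i})|\ge2^{-k}\eta^{pk}.$$
The functional $\partial$ is a sum of at most $8^k$ point evaluations with coefficients of modulus at most one. Hence some $h_i\in\mathcal P$ gives
$$|\Delta_i|\ge16^{-k}\eta^{pk}|\Delta_{i-1}|.$$
The claim follows by induction. ∎

### 4.3. Removing the interaction between the clusters

*Proof of Proposition 4.1.* Take $S_i$ and $h_j$ from Lemma 4.2, and put
$$\mathcal V=\{(i,\mu):1\le i\le N,\ \mu\in S_i\},\qquad|\mathcal V|=Nk.$$
The pairs $(i,0)$ will label the roots.

*Step 1: complex loops.* For $|\zeta|<4$, define
$$z_\mu(\zeta)=e^\zeta\,\mathrm{Rot}(\zeta^2/\pi)\,z_\mu,$$
where $\mathrm{Rot}(\phi)$ is the rotation of the $(x_1,x_2)$-plane through the complex angle $\phi$. This point is real for real $\zeta$. Since $z_\mu$ lies in that plane,
$$z_\mu(0)=z_\mu(\mathrm i\pi)=z_\mu,\qquad z_\mu(\zeta)\cdot z_\mu(\zeta)=e^{2\zeta}|z_\mu|^2,\qquad|z_\mu(\zeta)|\le C|z_\mu|.$$
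Here the dot product is bilinear and $C$ is an absolute constant.

For $v\in\mathcal V$ and for the roots, let $e_v$ be independent random vectors with a fixed smooth density supported in the real unit ball. Given $I\subset\mathcal V$, set $\zeta_v=\zeta$ for $v\in I$ and $\zeta_v=0$ otherwise. For $v=(i,\mu)$, including the roots, put
$$y_v=c_i+z_\mu(\zeta_v)+\ell_0\big(1+\zeta^2/\pi^2\big)e_v.$$

Let $v=(i,\mu)$ and $w=(i',\nu)$ be distinct. If $i=i'$ and $\mu>\nu$, we say that $v$ *owns* the pair $\{v,w\}$. Pairs from different clusters have no owner. The separation of the scales gives
$$(y_v-y_w)\cdot(y_v-y_w)=\begin{cases}e^{2\zeta_v}\ell_\mu^2\,(1+\omega_{vw}),&v\text{ owns }\{v,w\},\\ |c_i-c_{i'}|^2(1+\omega_{vw}),&i\ne i'.\end{cases}\tag{4.5}$$
The functions $\omega_{vw}$ are holomorphic in $\zeta$ and satisfy $|\omega_{vw}|\le C\vartheta$ with an absolute constant. We fix $\vartheta$ so that $|\omega_{vw}|\le1/2$.

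We take the logarithm of (4.5) using $\log e^{2\zeta_v}=2\zeta_v$ and the principal branch for the other factors. Inserting it into the formula for $\Gamma$ gives a function $\Gamma_{vw}^I(\zeta)$. This function is holomorphic and bounded by $e^{Ck}$ on $|\zeta|<4$, and it equals $\Gamma(y_v-y_w)$ for real $\zeta$.

At $\zeta=\mathrm i\pi$ we have $y_v=c_i+z_\mu$, whatever $I$ and $e_v$ are. The logarithm differs from its real value by $2\pi\mathrm i$ if the pair has an owner in $I$, and equals its real value otherwise. Therefore
$$\Gamma_{vw}^I(\mathrm i\pi)=\begin{cases}\Gamma(y_v-y_w)+\varpi\gamma_{\mu\nu},&\{v,w\}\text{ has an owner in }I,\\ \Gamma(y_v-y_w),&\text{otherwise},\end{cases}\tag{4.6}$$
where $\varpi=\mathrm i$ for $d=2$ and $\varpi=1$ for $d=3$.

*Step 2: one coefficient of the determinant.* For real $\zeta\in[-1,1]$, let $\psi_v$ be the probability density of $y_v$. It belongs to $C_c^\infty(B^*)$ and has $C^m$ norm at most $e^{C_mk}$. We use $\psi_i:=\psi_{(i,0)}$ in the definition of $D$, and we consider
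$$V_t=\sum_{v\in\mathcal V}t_v\psi_v.$$
By (4.1), the coefficient of $\prod_{v\in\mathcal V}t_v$ in $D(V_t)$ is
$$\Xi_I(\zeta)=\mathbb E\sum_{\mathcal F}\ \prod_{\text{edges }\{v,w\}\text{ of }\mathcal F}\Gamma_{vw}^I(\zeta)\ \det\Big[\prod_{v\text{ inner in }\mathcal F_i}h_j(y_v)^{l(v)}\Big]_{i,j=1}^N.\tag{4.7}$$
The sum runs over forests $\mathcal F=(\mathcal F_1,\dots,\mathcal F_N)$ of $k$-trees. The root of $\mathcal F_i$ is labelled $(i,0)$, and the $Nk$ inner vertices are labelled bijectively by $\mathcal V$.

Formula (4.7) extends $\Xi_I$ holomorphically to $|\zeta|<4$. There are at most $2^{pkN}(Nk)!$ forests. All $y_v$ lie in $\mathbb B$, so each determinant has modulus at most $N!$. Hence
$$|\Xi_I(\zeta)|\le\exp(CNk^2)\qquad\text{for }|\zeta|<4.\tag{4.8}$$

*Step 3: an alternating sum.* We claim that
$$\sum_{I\subset\mathcal V}(-1)^{|I|}\Xi_I(\mathrm i\pi)=(-\varpi)^{Nk}\det[Q_{i,S_i}(h_j)]_{i,j=1}^N.\tag{4.9}$$

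Fix a forest. Suppose that some $v\in\mathcal V$ owns none of its edges. By (4.6), the term of this forest does not depend on whether $v\in I$, so it cancels in the alternating sum.

A forest has $Nk$ edges, each with at most one owner, and $|\mathcal V|=Nk$. In a forest that does not cancel in this way, every $v\in\mathcal V$ therefore owns exactly one edge, and every edge has an owner. In particular, no edge joins different clusters. The tree $\mathcal F_i$ is connected and has root $(i,0)$, so it is an admissible tree labelled by $S_i$. Conversely, every choice of $N$ admissible trees gives such a forest.

For these forests the alternating sum factorizes over $v\in\mathcal V$. By (4.6), each edge contributes $-\varpi\gamma_{\mu\nu}$. Multilinearity of the determinant in its rows now gives (4.9).

*Step 4: return to real positions.* By (4.9) and Lemma 4.2, there is a set $I$ with
$$|\Xi_I(\mathrm i\pi)|\ge2^{-Nk}\exp(-CNk^2q).$$
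We apply Lemma 2.5 on the disc $|\zeta|<4$, with $E=[-1,1]$ and the bound (4.8). It yields a real $\zeta\in[-1,1]$ such that
$$|\Xi_I(\zeta)|\ge\exp(-CNk^2q).$$

Finally, $D(V_t)$ is homogeneous of degree $Nk$ in $Nk$ variables. The only monomial in which every exponent is odd is therefore $\prod_vt_v$. Thus $\Xi_I(\zeta)$ is the average of $D(V_t)\prod_vt_v$ over $t\in\{-1,1\}^{\mathcal V}$. For some choice of signs we have $|D(V_t)|\ge|\Xi_I(\zeta)|$, and $W_k=V_t$ has the required properties. ∎

## 5. Approximating the range of the nonlinear transfer operator by random sampling

We now analyze the construction suggested in [2]. In this section the equation is
$$-\operatorname{div}(A(x)\nabla u)+b(x,u)=0.\tag{5.1}$$
We suppose that Assumption 2.1 holds with $2M$ in place of $M$, that $b(x,0)=0$, and that $\partial_sb(x,s)\ge0$ for $s\in[-2M,2M]$. The set $\mathcal K$ is still defined with the bound $M$.

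Fix a Lipschitz domain $\omega$ with $\Omega_{in}\Subset\omega\Subset\Omega$. Let $g\in H^1(\omega)$ with $|g|\le2M$. By monotonicity and the maximum principle, (5.1) has a unique solution $u_g\in g+H_0^1(\omega)$ with $|u_g|\le2M$. Moreover,
$$\|u_g\|_\infty\le\|g\|_\infty,\qquad\|u_g-u_{g'}\|_\infty\le\|g-g'\|_\infty.$$
The nonlinear transfer operator is $T(g)=u_g|_{\Omega_{in}}$. We write $\mathcal K_\omega$ for the set $\mathcal K$ with $\omega$ in place of $\Omega$.

To define the random data, enclose $\overline\Omega$ in an open cube of side length $L$. We use the real Fourier basis
$$\phi_j(x)=\cos(2\pi j\cdot x/L)+\sin(2\pi j\cdot x/L),\qquad j\in\mathbb Z^d.$$
Fix $s>d$ and put $a_j=a_*(1+|j|)^{-s}$, where $a_*>0$ satisfies $\sqrt2\sum_ja_j\le M$. Set
$$g=t\xi,\qquad\xi=\sum_ja_j\eta_j\phi_j.\tag{5.2}$$
Here $t$ is uniform on $[0,1]$, the $\eta_j$ are uniform on $[-1,1]$, and all are independent. Then $g\in H^1(\omega)$ and $|g|\le M$.

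**Theorem 5.1 (Probabilistic a priori bound).** *Under the assumptions of this section, let $g_1,\dots,g_n$ be independent copies of (5.2) and let $R^n=\operatorname{span}\{T(g_1),\dots,T(g_n)\}$. There are $c,C,C',\theta>0$ such that for every $n\ge64$, with probability at least $1-e^{-n/32}$,*
$$\sup_{u\in\mathcal K}\operatorname{dist}_{H^1(\Omega_{in})}(u,R^n)\le C\,d_{\lfloor n/64\rfloor}\big(\mathcal K_\omega;H^1(\Omega_{in})\big)^\theta\le C'\exp\big(-c(\log n)^\kappa\big).$$

The estimate holds simultaneously for all local solutions, including those whose traces are much rougher than the samples. It applies to $-\Delta u+Vu^3=0$ with $V\ge0$. By Theorem 2.3 with $V_0=1$ and small $\epsilon$, no construction of linear local spaces achieves a larger exponent than $\kappa$ on this class.

The proof uses two lemmas. The first shows that $R^n$ approximates most random solutions, and the second allows us to pass to all solutions. Distances and widths are taken in $H^1(\Omega_{in})$. Put
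$$m=\lfloor n/64\rfloor,\qquad B=\sup_{u\in\mathcal K_\omega}\|u\|,\qquad\delta=\big(2B\,d_m(\mathcal K_\omega)\big)^{1/2}.$$

**Lemma 5.2.** *Let $g$ be a further independent sample, and let $\pi_i=\mathbb P_g\big(\operatorname{dist}(T(g),R^i)>\delta\big)$. Then $\pi_n\le1/8$ with probability at least $1-e^{-n/32}$.*

*Proof.* Let $\chi_i$ be the indicator of the event $\operatorname{dist}(T(g_i),R^{i-1})>\delta$, where $R^0=\{0\}$. If $2m$ of these events occurred, the corresponding vectors would have volume greater than $\delta^{2m}$. This contradicts Lemma 2.6, so $\sum_i\chi_i<2m$.

Conditionally on the earlier samples, $e^{-\chi_i}$ has expectation at most $e^{-\pi_{i-1}/2}$. Hence
$$\mathbb E\exp\Big(\sum_{i=1}^n\big(\pi_{i-1}/2-\chi_i\big)\Big)\le1.$$
The $\pi_i$ are nonincreasing. On the event $\pi_n>1/8$ the exponent is therefore at least $n/16-2m\ge n/32$. Markov's inequality concludes the proof. ∎

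**Lemma 5.3.** *There are $\delta_0,C>0$ such that, for every real $g\in H^1(\omega)$ with $|g|\le2M$, the map $\gamma\mapsto T(g+\gamma)$ extends holomorphically to the complex $\gamma\in H^1(\omega)$ with $\|\gamma\|_\infty<\delta_0$. The extension satisfies $\|T(g+\gamma)-T(g)\|\le C\|\gamma\|_\infty$.*

*Proof.* Let $\mathcal L=-\operatorname{div}(A\nabla\cdot)+\partial_sb(x,u_g)$. Denote by $\mathcal E\gamma$ the $\mathcal L$-harmonic function with the trace of $\gamma$, and by $\mathcal L^{-1}$ the inverse with zero boundary values. The zeroth-order coefficient is bounded and nonnegative. By the maximum principle and the Caccioppoli inequality, both operators are bounded from the maximum norm into $L^\infty(\omega)\cap H^1(\Omega_{in})$, uniformly in $g$.

The difference $w=u_{g+\gamma}-u_g$ solves
$$w=\mathcal E\gamma-\mathcal L^{-1}\big(b(\cdot,u_g+w)-b(\cdot,u_g)-\partial_sb(\cdot,u_g)w\big).$$
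The expression in parentheses is holomorphic in $w$ and vanishes to second order. For small complex $\gamma$, the right-hand side is a contraction on a small ball of $L^\infty(\omega)$. Its fixed point gives the extension and the estimate. ∎

*Proof of Theorem 5.1.* Assume $\pi_n\le1/8$. Fix a unit vector $y\perp R^n$ and put $\varphi(g)=(T(g),y)$. Then
$$\mathbb P\big(|\varphi(t\xi)|>\delta\big)\le1/8.\tag{5.3}$$

*Step 1: a path from smooth data to the target.* Let $u$ solve (5.1) in $\Omega$ with $|u|\le M$. Let $\tilde u=\chi u$, where $\chi\in C_c^\infty(\Omega)$ is fixed, $0\le\chi\le1$, and $\chi=1$ on $\omega$. Then $T(\tilde u)=u|_{\Omega_{in}}$, and $\|\tilde u\|_{C^\alpha}\le C$ by (3.1).

Put $S_0=0$. For $\ell\ge1$, let $S_\ell$ be the tensor product Fejér mean of order $2^\ell$ of the periodic extension of $\tilde u$. Then $|S_\ell|\le M$ and $\|S_\ell-\tilde u\|_\infty\le C2^{-\alpha\ell}$. For an integer $\ell_*\ge1$, define
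$$h_z=\sum_{\ell=1}^{\ell_*}z^\ell(S_\ell-S_{\ell-1}).$$
The following properties hold uniformly in $u$ and $\ell_*$.

- We have $h_1=S_{\ell_*}$. By summation by parts, $|h_z|\le M$ for $z\in[0,1]$.
- The map $z\mapsto h_z$ is holomorphic and Lipschitz in the maximum norm on $|z|\le2^{\alpha/2}$.
- The coefficients of $h_z$ in the basis $(\phi_j)$ satisfy $\sum_j|\hat h_{z,j}|/a_j\le C\sum_{\ell\ge1}|z|^\ell2^{(d+s)\ell}$. This is at most $1/8$ for $z\in[0,z_*]$, with a fixed $z_*\in(0,1)$.

*Step 2: smallness near $z=0$.* Let $z\in[0,z_*]$ and $t\in[1/2,1]$. The total variation distance between the laws of $t\xi+h_z$ and $t\xi$ is at most
$$\sum_j\frac{|\hat h_{z,j}|}{2ta_j}\le\frac18.$$
With (5.3) we obtain
$$\mathbb P\big(|\varphi(t\xi+h_z)|>\delta\ \big|\ t\ge1/2\big)\le\frac14+\frac18.$$
By Fubini's theorem there is a realization of $\xi$ for which $|\varphi(t\xi+h_z)|\le\delta$ on a closed set of $t\in[1/2,1]$ of length at least $1/4$.

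By Lemma 5.3, the function $t\mapsto\varphi(t\xi+h_z)$ extends holomorphically, with a uniform bound, to discs of a fixed radius around the points of $[0,1]$. These extensions agree on the interval and hence on their overlaps. Lemma 2.5, evaluated at $t=0$, gives
$$|\varphi(h_z)|\le C\delta^{\theta_1}\qquad\text{for all }z\in[0,z_*].$$

*Step 3: continuation to $z=1$.* In the same way, $z\mapsto\varphi(h_z)$ extends holomorphically, with a uniform bound, to a fixed convex neighborhood of $[0,1]$. A second application of Lemma 2.5 gives $|\varphi(S_{\ell_*})|\le C\delta^{\theta_1\theta_2}$. Letting $\ell_*\to\infty$ and using Lemma 5.3, we obtain
$$|(u,y)_{H^1(\Omega_{in})}|\le C\delta^{\theta_1\theta_2}.$$
The constants do not depend on $u$ or $y$. This proves the first inequality with $\theta=\theta_1\theta_2/2$. The second follows from Theorem 2.2 applied on $\omega$. ∎

## 6. Conclusions

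We have determined the worst-case decay of local Kolmogorov widths for bounded solutions of scalar elliptic equations in two and three dimensions, with coefficients that are measurable in space and analytic in the solution. Up to constants in the exponent, the rate is $\exp(-(\log n)^{2+1/(d-1)})$. Optimal local spaces thus converge faster than every power of $n$, but the exponential-type convergence of the linear theory is lost. This already happens for a cubic reaction term with a typical smooth coefficient. For monotone semilinear equations without a source term, random boundary conditions attain the optimal exponent.

The results are asymptotic, and we have not optimized the constants. In particular, the lower bound does not say at which accuracy the slower decay becomes visible in a computation. We have treated interior subdomains in the continuous setting. Subdomains touching the global boundary, finite element discretizations, fluxes that are nonlinear in $\nabla u$, and random sampling for quasilinear equations are not covered.

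## References

1. I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011), 373–406.
2. A. Buhr and K. Smetana, *Randomized local model order reduction*, SIAM J. Sci. Comput. 40 (2018), A2120–A2151; arXiv:1706.09179.
3. S. Chen, Q. Li, J. Lu, and S. J. Wright, *Manifold learning and nonlinear homogenization*, Multiscale Model. Simul. 20 (2022).
4. A. Cohen, W. Dahmen, R. DeVore, and J. Nichols, *Reduced basis greedy selection using random training sets*, ESAIM Math. Model. Numer. Anal. 54 (2020), 1509–1524.
5. A. Cohen and R. DeVore, *Kolmogorov widths under holomorphic mappings*, IMA J. Numer. Anal. 36 (2016), 1–12.
6. R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. 37 (2013), 455–466.
7. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011), 217–288.
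8. Q. Han and F. Lin, *Elliptic Partial Differential Equations*, 2nd ed., Courant Lecture Notes 1, AMS, 2011.
9. M. Hauck, C. Ma, and D. Peterseim, *Local approximation of $A$-harmonic functions and the super-localization conjecture*, arXiv:2610.25230, 2026.
10. B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), 217–238.
11. K. Jin, *Local approximation widths for elliptic equations with measurable coefficients*, manuscript, 2026, as cited in [9].
12. M. G. Larson and A. Persson, *Tangent-space multiscale manifold methods for nonlinear elliptic problems*, arXiv:2607.12082, 2026.
13. M. Lassas, T. Liimatainen, Y.-H. Lin, and M. Salo, *Inverse problems for elliptic equations with power type nonlinearities*, J. Math. Pures Appl. 145 (2021), 44–82.
14. P. Li and J. Wang, *Counting dimensions of $L$-harmonic functions*, Ann. of Math. 152 (2000), 645–658.
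15. Y. Li and G. Zhang, *Nearly optimal Kolmogorov widths under holomorphic mappings*, arXiv:2608.05581, 2026.
16. C. Ma, *A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs*, Found. Comput. Math. 26 (2026), 1699–1758.
17. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
18. K. Smetana and A. T. Patera, *Optimal local approximation spaces for component-based static condensation procedures*, SIAM J. Sci. Comput. 38 (2016), A3318–A3356.
19. K. Smetana and T. Taddei, *Localized model reduction for nonlinear elliptic partial differential equations: localized training, partition of unity, and adaptive enrichment*, SIAM J. Sci. Comput. 45 (2023), A1300–A1331.
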